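# Fault-tolerant Entanglement-Assisted Communication over Very Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known coding theorems for entanglement-assisted communication with faulty gates lose an additive amount of capacity, and therefore say nothing about very noisy channels. We determine, up to constant factors, how much capacity survives in the worst case. We use the model of Belzig, Christandl and Müller-Hermes, with physical Bell pairs and i.i.d. Pauli gate noise of strength $p$, and fix the numbers of input and output qubits, on which all constants may depend. Let $C$ be the ideal entanglement-assisted capacity and $\mu$ the smallest eigenvalue of the output for maximally mixed input. For $p$ below a constant, every channel retains a fraction of $C$ at least of order $(\mu+C)/(\mu+C+p)$. For all small $\mu$ and $C$, and at least two output qubits, we construct a channel on which no scheme does better. We also show that a fraction $1-\epsilon$ is retained when $p$ is below an $\epsilon$-dependent multiple of both $\mu+C$ and $1/\log^2(2+1/C)$. For $\mu$ bounded below, this replaces a threshold polynomial in $C$ by an inverse polylogarithmic one. The main tool is an entanglement dilution protocol, built from succinct data structures, that runs on undistilled pairs. We do not know whether the logarithmic condition is necessary.

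## I. Introduction

Shared entanglement raises the rate at which a quantum channel $T$ carries classical messages to

$$C^{ea}(T)=\max_{\varphi}\, I(B:A')_{(T\otimes \mathrm{id})(\varphi)},$$

where $\varphi$ ranges over pure states of the input $A$ and a reference $A'$ [2]. Relative to unassisted communication, the gain is most pronounced for very noisy channels [3].

This formula presumes perfect gates. Building on [4], Belzig, Christandl and Müller-Hermes [1] introduced the fault-tolerant capacity $C^{ea}_{\mathcal F(p)}(T)$, in which every gate of the encoder and decoder fails with probability $p$. They proved that it converges to $C^{ea}(T)$ as $p\to0$. Wolff et al. [5] made the convergence uniform over channels of fixed dimension. Belzig and Yamasaki [6] obtained higher rates, assuming that the entanglement is supplied in encoded form.

These results subtract from $C^{ea}(T)$ a term that depends on $p$ and the dimensions. Once the capacity falls below that term, they do not even show that communication is possible. In [1] the term is at least of order $\sqrt p$, so the bound needs $p\lesssim C^{ea}(T)^2$.

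Here we ask how far this can be improved. The answer involves a second parameter, the *noise floor* of the channel. We write

$$C=C^{ea}(T),\qquad \mu=\lambda_{\min}\big(T(\mathbb 1/d_A)\big),\qquad s=\mu+C .$$

Fix the dimensions and let $p$ be below a constant. Theorems V.1 and V.2 show that the worst channel with given small $\mu$ and $C$, and at least two output qubits, satisfies

$$C^{ea}_{\mathcal F(p)}(T)=\Theta\Big(\frac{s}{s+p}\,C\Big). \tag{1}$$

The upper bound applies to all coding schemes. Theorem V.3 shows that every channel satisfies

$$C^{ea}_{\mathcal F(p)}(T)\ge(1-\epsilon)\,C\quad\text{if}\quad p\le\kappa\min\Big\{s,\ \frac1{\log^2(2+1/C)}\Big\}, \tag{2}$$

where $\kappa>0$ depends on $\epsilon$ and the dimensions. By (1), this threshold is optimal up to a constant whenever the first term is the smaller one. When $\mu$ is bounded below, (2) allows capacities as small as $2^{-c/\sqrt p}$.

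The obstacle to (2) is the entanglement. The optimal state $\varphi$ is in general only partially entangled, whereas the parties are given Bell pairs, and these become noisy at the first gate. The scheme of [1] first distills the pairs and then dilutes them into copies of $\varphi$ [9]. Distillation needs communication linear in the number of pairs [7], [8], which a channel of very small capacity cannot supply. Dilution without distillation meets a different problem: it decompresses a long block, so that one error can spread over the whole block.

We give a dilution protocol in which errors do not spread. From Bell pairs with error rate $q$ and a shared state of $\tilde O(\sqrt n)$ qubits, it produces $n$ pairs without communication, each with infidelity $O(q\log^2n+n^{-2})$ relative to $\varphi$. That a small shared state can replace communication in noiseless dilution was noted by Harrow [10]. The compression we use adapts the succinct trees of Pătraşcu [11] and of Li, Liang, Yu and Zhou [12]. Our contribution is to show that local updates of such a data structure translate into tolerance of both bit and phase errors.

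Section II reduces the fault-tolerant problem to a memoryless one. Section III proves a multiplicative continuity bound for the mutual information, and Section IV gives the dilution protocol. These parts are assembled in Section V, which also contains the converse.

## II. Fault-tolerant circuits and an effective memoryless channel

### A. Noise model

Throughout, $T:\mathcal M_{d_A}\to\mathcal M_{d_B}$ with $d_A=2^{j_1}$ and $d_B=2^{j_2}$, and logarithms are binary. Circuits consist of identity, Pauli, Hadamard, T and CNOT gates, traces, and preparations and measurements in the computational basis. In the noise model $\mathcal F(p)$, the channel

$$D_p(\rho)=(1-p)\rho+\tfrac p3(\sigma_x\rho\sigma_x+\sigma_y\rho\sigma_y+\sigma_z\rho\sigma_z)$$

acts on each qubit involved after every gate or preparation, and before every measurement or trace. Classical bits are noiseless. As in [1, Section V], the classical output of one circuit may serve as the classical input of another.

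The capacity $C^{ea}_{\mathcal F(p)}(T)$ is the supremum of the rates achievable with such circuits and vanishing maximal error [1, Definition III.6]. The parties may use physical Bell pairs $\phi_+$ at any finite rate.

We need two facts about the level-$l$ concatenated Steane code $\mathcal C_l$, with threshold $p_0$, and its interfaces $\mathrm{Enc}_l$ and $\mathrm{Dec}_l$ [13], [4]. Both hold for $p\le p_0/2$, with a universal constant $c$.

**(F1)** [1, Lemma II.3] There is a qubit channel $N_l=(1-2cp)\,\mathrm{id}+2cp\,N_l'$, with $N_l'$ a channel, such that every circuit $\Gamma$ with $r$ input qubits and classical output satisfies

$$\big\|[\Gamma_{\mathcal C_l}\circ\mathrm{Enc}_l^{\otimes r}]_{\mathcal F(p)}-\Gamma\circ N_l^{\otimes r}\big\|_{1\to1}\le2p_0(p/p_0)^{2^l}|\mathrm{Loc}(\Gamma)| .$$

Passing to the diamond norm costs a factor that depends on $r$ but not on $l$.

**(F2)** [1, Theorem II.2 and Lemma II.4] Consider the faulty memory that applies $\mathrm{Enc}_l$, then $t$ logical identity gates, then $\mathrm{Dec}_l$. It is within $O\big(p+(t+1)(p/p_0)^{2^l-1}\big)$ of the identity channel.

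### B. Reduction to a memoryless problem

In [1], correlated syndromes in the encoder are treated as an adversarial perturbation of $T$. Such a perturbation can make a very noisy channel constant, so we cannot afford it. We remove the correlations by teleportation, a standard device in fault tolerance [14].

**Lemma II.1 (Effective memoryless channel).** *There are universal constants $p_1,c_1>0$ such that the following holds for $p\le p_1$. For every channel $\mathcal E:\mathcal M_2^{\otimes k}\to\mathcal M_{d_A}^{\otimes n}$,*

$$C^{ea}_{\mathcal F(p)}(T)\ge\frac1n\inf I(B^n:E^k)_{(\mathcal N\otimes\mathrm{id})(\beta^{\otimes k})},\qquad \mathcal N=(N_{out}\circ T\circ N_{in})^{\otimes n}\circ\mathcal E .$$

*Here $E^k$ denotes the receiver's halves of $\beta^{\otimes k}$. The infimum is over channels with $\|N_{in}-\mathrm{id}\|_\diamond\le c_1j_1p$ and $\|N_{out}-\mathrm{id}\|_\diamond\le c_1j_2p$, and over Bell-diagonal states $\beta$ with $\langle\phi_+|\beta|\phi_+\rangle\ge1-c_1p$.*

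*Proof.* We first choose a code and then implement it.

Let $\varrho$ be any two-qubit state with $\langle\phi_+|\varrho|\phi_+\rangle\ge1-c_1p$. As in dense coding with noisy pairs [15], define a classical-quantum channel on the $k$-qubit Pauli operators $P$ by

$$W_\varrho(P)=(\mathcal N\otimes\mathrm{id})\big((P\otimes\mathbb 1)\varrho^{\otimes k}(P\otimes\mathbb 1)\big).$$

Let $\chi(W_\varrho)$ be its Holevo information for uniform $P$.

For a Pauli operator $Q$, conjugating $\varrho^{\otimes k}$ by $Q\otimes\bar Q$ only relabels the inputs and rotates the outputs. Averaging over $Q$ gives $\beta^{\otimes k}$, with $\beta$ Bell-diagonal and of the same fidelity as $\varrho$. By convexity, $\chi(W_\varrho)\ge\chi(W_\beta)$. On Bell-diagonal pairs, $P$ can be moved to the system $E^k$, whose marginal is maximally mixed. Hence $\chi(W_\beta)=I(B^n:E^k)$.

We apply the compound coding theorem [16]. For any set of classical-quantum channels with common finite alphabet and output dimension, it provides codes at every rate below $\inf\chi$ whose maximal error vanishes uniformly over the set. We take the set of all $W_\varrho$, as $\varrho$, $N_{in}$ and $N_{out}$ vary, and approximate the resulting encoders and decoders by circuits.

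The receiver implements his circuit in $\mathcal C_l$ and feeds all his qubits through $\mathrm{Enc}_l$. The sender proceeds as follows.

1. For each input qubit of each use of $T$, she prepares a physical Bell pair. She stores one half in a separate memory as in (F2).
2. The other halves, and her halves of the shared pairs, enter a main circuit through $\mathrm{Enc}_l$. This circuit is implemented in $\mathcal C_l$. It applies the Pauli operators of the codeword and the maps $\mathcal E$, and then performs the Bell measurements that teleport each output qubit into its memory.
3. Each qubit leaves its memory and receives its Pauli correction from a physical circuit of constant size, controlled by the two measured bits. It then enters $T$.

The main circuit and the decoder have classical outputs. By (F1), up to an error that vanishes as $l\to\infty$, they act as ideal circuits preceded by copies of $N_l$. The shared pairs thus become $\varrho=(N_l\otimes N_l)(\phi_+)$, and $N_{out}=N_l^{\otimes j_2}$.

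The storage time grows at most exponentially in $l$. By (F2), each memory is therefore $O(p)$-close to the identity for large $l$. The preparations, memories and corrections of different qubits are identical circuits with no location in common. They induce independent copies of a single qubit channel that is $O(p)$-close to the identity.

For a suitable $c_1$, the effective channel therefore lies in our compound set for every large $l$. Choosing $l$ large enough for each block length makes the total error vanish. ∎

## III. Mutual information under small perturbations

For a state $\rho$ on $AA'$ with $d_{A'}=d_A$, write $I(T,\rho)=I(B:A')_{(T\otimes\mathrm{id})(\rho)}$. On pure states this is a nonnegative concave function of $\rho_A$ [2].

For $\sigma\ge0$ and Hermitian $X$ supported within the support of $\sigma$, put

$$\mathcal K_\sigma(X)=\frac1{\ln2}\int_0^\infty\mathrm{Tr}\big[(X(\sigma+v)^{-1})^2\big]\,dv .$$

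We use two standard properties (see [17, Section 2] or [5, Appendix]). For states $\tau$ and $\tau+X$,

$$D(\tau+X\|\tau)=\int_0^1(1-u)\,\mathcal K_{\tau+uX}(X)\,du, \tag{3}$$

and

$$\sigma\le r\sigma'\ \Longrightarrow\ \mathcal K_{\sigma'}(X)\le r\,\mathcal K_\sigma(X). \tag{4}$$

The next lemma shows that constant accuracy suffices at the input, however small $C$ is. Only the output noise has to be compared with $s$.

**Lemma III.1 (Multiplicative continuity).** *Given $d_A,d_B$ and $\epsilon,\zeta\in(0,1)$, there is $\delta>0$ with the following property. Let $T$ be a channel with $C>0$, let $\varphi$ be pure with $\varphi_A\ge\zeta\mathbb 1$, and let $\rho$ be a state with $\|\rho-\varphi\|_1\le\delta$. Let $N$ be a channel with $\|N-\mathrm{id}\|_\diamond\le q$, where $0<q\le\delta$. Then*

$$I(N\circ T,\rho)\ge(1-\epsilon)\min\{1,\delta s/q\}\,I(T,\varphi).$$

*Proof.* Put $\Lambda=4/\zeta^2$ and $\epsilon'=\epsilon/5$. Fix $a\in(0,\epsilon']$ with $2\Lambda a\ln(e/a)\le\epsilon'$.

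*Step 1: replacing the perturbations by a standard form.* For small $\delta$ we have $\rho_A\ge(1-a)\varphi_A\ge(\zeta/2)\mathbb 1$. Let $\psi$ be the purification of $\rho_A$ obtained by applying $\rho_A^{1/2}\varphi_A^{-1/2}\otimes\mathbb 1$ to $\varphi$. Concavity gives

$$I_0:=I(T,\psi)\ge(1-a)\,I(T,\varphi),\qquad I_0\ge\zeta C/2. \tag{5}$$

There is a unique channel $M$ on $A'$ with $\rho=(\mathrm{id}\otimes M)(\psi)$. It depends continuously on $(\rho,\varphi)$ and is the identity when $\rho=\varphi$. By compactness, it tends to the identity uniformly as $\delta\to0$.

The map $(1-a)\,\mathrm{id}+a\,\psi_{A'}\mathrm{Tr}$ has Choi matrix at least $(a\zeta/2)\mathbb 1$. For small $\delta$, applying it after $M^{-1}$ therefore gives a channel. Similarly, the Choi matrix of $N^{-1}$ is at least $-O(q)\mathbb 1$. So there is $c_2=c_2(d_B)$ such that, with $b=c_2q$, the map

$$\big((1-b)\,\mathrm{id}+b\,(\mathbb 1/d_B)\mathrm{Tr}\big)\circ N^{-1}$$

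is a channel. We take $\delta$ small enough that $b\le\epsilon'$.

Set $\tau=T(\rho_A)\otimes\psi_{A'}$ and $X=(T\otimes\mathrm{id})(\psi)-\tau$. The two channels above, applied to $A'$ and $B$, turn $(N\circ T\otimes\mathrm{id})(\rho)$ into

$$(1-b)\big(\tau+(1-a)X\big)+b\,(\mathbb 1/d_B)\otimes\psi_{A'} .$$

Both marginals of $X$ vanish. Data processing, (3) and (4) then yield

$$I(N\circ T,\rho)\ge(1-b)^2G(b),\qquad G(b):=\int_0^{1-a}(1-a-u)\,\mathcal K_{\tau+uX+b\mathbb 1}(X)\,du. \tag{6}$$

*Step 2: the value at $b=0$.* Since $\psi\le\Lambda\,\rho_A\otimes\psi_{A'}$, we have $(1-u)\tau\le\tau+uX\le\Lambda\tau$ for $0\le u\le1$. By (3) and (4), $\mathcal K_\tau(X)\le2\Lambda I_0$ and

$$I_0-G(0)=\int_0^1\min\{a,1-u\}\,\mathcal K_{\tau+uX}(X)\,du\le a\ln(e/a)\,\mathcal K_\tau(X)\le\epsilon'I_0 .$$

*Step 3: the dependence on $b$.* Let $\sigma=\tau+uX$ with $u\le1-a$. Then $\sigma\ge a\tau\ge(a\mu/\Lambda)\mathbb 1$. If $\mu>0$, (4) gives

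$$G(0)-G(b)\le\frac{\Lambda b}{a\mu}\,C .$$

We also have $\pm X\le(\Lambda/a)\sigma$. Hence, for any $\mu$,

$$\mathcal K_\sigma(X)-\mathcal K_{\sigma+b\mathbb 1}(X)=\frac1{\ln2}\int_0^b\mathrm{Tr}\big[(X(\sigma+v)^{-1})^2\big]dv\le\frac{d_Ad_B\Lambda^2}{a^2\ln2}\,b .$$

Together, these bounds give $G(0)-G(b)\le c_3\,bC/s$ for all $b\geq0$, with $c_3$ independent of $T$.

Put $b_0=\epsilon'\zeta s/(2c_3)$. By (5), $G(b)\ge(1-2\epsilon')I_0$ for $b\le b_0$. For $b>b_0$ we have $\sigma+b\mathbb 1\le(b/b_0)(\sigma+b_0\mathbb 1)$, so (4) gives $G(b)\ge(b_0/b)\,G(b_0)$. Inserting these bounds into (6), and taking $\delta\le\epsilon'\zeta/(2c_2c_3)$, proves the lemma. ∎

## IV. Entanglement dilution from undistilled pairs

In this section, $K$ and the constants in $O(\cdot)$ depend only on $d$.

**Theorem IV.1 (Noise-tolerant dilution).** *Let $\varphi$ be a pure state on $\mathbb C^d\otimes\mathbb C^d$ with $d\geq2$, and let $n\ge2$ be a power of two. There are an integer $k\le nH(A)_\varphi$, a pure bipartite state $\xi$ whose local dimension has logarithm at most $K\sqrt n\log^{3/2}n$, and local channels $\mathcal E_1,\mathcal E_2$ with the following property. For every Bell-diagonal $\beta$ with $\langle\phi_+|\beta|\phi_+\rangle\ge1-q$, the state $\rho=(\mathcal E_1\otimes\mathcal E_2)(\xi\otimes\beta^{\otimes k})$ on $A^nA'^n$ satisfies*

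1. $\|\rho_{A^n}-\varphi_A^{\otimes n}\|_1\le Kn^{-2}$;
2. $\langle\varphi|\rho_{A_iA_i'}|\varphi\rangle\ge1-K(q\log^2n+n^{-2})$ *for every $i$.*

The guarantee concerns each pair separately. It does not assert that $\rho$ is close to $\varphi^{\otimes n}$.

### A. An encoding with small footprints

The *type* $t$ of a string over $[d]$ is its vector of symbol counts, and $M(t)$ denotes the number of strings of type $t$. We will encode most strings $x$, called *regular*, by triples $c(x)=(t,v,u)$. Here $t$ is the type, $v$ is an integer called the *spill*, and $u$ is an array of bits. We write $c(x)\oplus e$ for the result of flipping the bits of $u$ marked by $e$.

**Definition IV.2 (Footprint).** Let $x$ and $x'$ be regular strings that agree outside position $i$, with arrays $u$ and $u'$. A set $J$ of array positions is a *footprint* of $(x,x')$ if both conditions below hold.

- (a) Each position outside $J$ either belongs to neither array, or holds the same bit in both.
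- (b) Suppose that $e$ is supported on positions of $u$ outside $J$, and that $c(x)\oplus e=c(y)$ for a regular $y$. Then $y_i=x_i$. Moreover, the string $y'$ obtained from $y$ by replacing $y_i$ with $x_i'$ is regular, and $c(y')=c(x')\oplus e$.

Errors outside $J$ may thus corrupt other symbols, but they do so in the same way for $x$ and $x'$.

**Lemma IV.3 (Encoding).** *Let $n\ge2$ be a power of two, $\nu=(n+1)^{-4}$ and $L=(n+1)^{d+5}$. There are a set of regular strings in $[d]^n$, integers $1\le S(t)\le2L$ and $m(t)\ge0$, and an injective encoding $c(x)=(t,v,u)$ with $v\in[S(t)]$ and $u\in\{0,1\}^{m(t)}$, such that:*

1. *A fraction at least $1-\nu$ of the strings of each type is regular, and $V(t):=S(t)2^{m(t)}\le(1+\nu)M(t)$.*
2. $\big|m(t)-\max\{0,\log(M(t)/L)\}\big|\le2$.
3. *Let $x$ have i.i.d. symbols with any distribution $P$, and obtain $x'$ by resampling $x_i$. Footprints can be chosen so that $\mathbb E|J(x,x')|\le K\log^2n$, where $|J|$ counts as zero unless both strings are regular.*

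The proof is given in the Appendix.

### B. The protocol

*Proof of Theorem IV.1.* Write $|\varphi\rangle=\sum_a\sqrt{P(a)}\,|a,a\rangle$, and let $P(x)=\prod_iP(x_i)$.

*The resource.* Changing one symbol changes $\log M(t)$ by at most $\log n$. Put $\Delta=2\sqrt n\log^{3/2}n$ and $\bar h=\mathbb E\log M(t)\le nH(P)$. By McDiarmid's inequality, the set

$$\mathcal T=\{t:|\log M(t)-\bar h|\le\Delta\}$$

has probability at least $1-2n^{-8}$. Let $k=\lfloor\max\{0,\bar h-\Delta-\log L-2\}\rfloor$. Part 2 of Lemma IV.3 gives $k\le m(t)\le k+2\Delta+5$ for all $t\in\mathcal T$.

Write each triple $(t,v,u)$ with $t\in\mathcal T$ as $(w,z)$, where $z$ consists of the first $k$ bits of $u$. Then $w$ takes at most $(n+1)^d\cdot2L\cdot2^{2\Delta+5}$ values. Define a distribution on all these triples by

$$Q(t,v,u)=\Pr[t\mid\mathcal T]/V(t).$$

Under $Q$, the string $z$ is uniform and independent of $w$. With $|\xi\rangle=\sum_w\sqrt{Q(w)}\,|w,w\rangle$, we therefore have

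$$|\xi\rangle\otimes|\phi_+\rangle^{\otimes k}=\sum_{w,z}\sqrt{Q(w,z)}\,|w,z\rangle|w,z\rangle .$$

Let $\mathcal G$ be the set of regular strings with type in $\mathcal T$. By part 1 of Lemma IV.3, $P(\mathcal G)\ge1-O(n^{-4})$, and $Q(c(x))\ge P(x)/(1+\nu)$ for $x\in\mathcal G$. The resource vector is thus within distance $O(n^{-2})$ of

$$\sum_{x\in\mathcal G}\sqrt{P(x)}\,|c(x)\rangle|c(x)\rangle .$$

*The local channels.* Each party applies the isometry that maps $|c(x)\rangle$ to $|x\rangle|\mathrm{ok}\rangle$ for $x\in\mathcal G$, and every other basis vector $|w,z\rangle$ to $|1\cdots1\rangle|w,z\rangle$. The second register is then discarded. Without noise, the output is $O(n^{-2})$-close to $\varphi^{\otimes n}$. Bell-diagonal noise does not change the first party's marginal, which proves claim 1.

*The effect of errors.* The noise is a random Pauli error on the second party's copy of $z$, with bit flips $e$ and phase flips $f$. Each position is affected with probability at most $q$.

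Fix $(e,f)$. Let $\mathcal G_e$ be the set of $x\in\mathcal G$ such that $c(x)\oplus e=c(y(x))$ for some $y(x)\in\mathcal G$. The distribution $Q$ is invariant under $\oplus\,e$, and gives weight $O(n^{-4})$ to triples outside $c(\mathcal G)$. Hence $P(\mathcal G_e)\ge1-O(n^{-4})$. Up to a vector of norm $O(n^{-2})$, the output is

$$\sum_{x\in\mathcal G_e}\sqrt{P(x)}\,(-1)^{f\cdot z(x)}\,|x\rangle|y(x)\rangle .$$

In this vector, the expectation of the projector onto $\varphi$ on the $i$-th pair equals $\mathbb E\,\Theta(x,x')$, with $x,x'$ distributed as in part 3 of Lemma IV.3. Here $\Theta=(-1)^{f\cdot(z(x)\oplus z(x'))}$ if

- $x$ and $x'$ belong to $\mathcal G_e$,
- $y(x)_i=x_i$ and $y(x')_i=x_i'$, and
- $y(x)$ and $y(x')$ agree outside position $i$,

and $\Theta=0$ otherwise.

Suppose that $x\in\mathcal G_e$, that $x'\in\mathcal G$, and that the error avoids $J(x,x')$. Property (b) of a footprint gives all three conditions, and property (a) makes the sign positive. So $\Theta=1$ in this case, while $\Theta\ge-1$ always. Averaging over the error gives

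$$\langle\varphi|\rho_{A_iA_i'}|\varphi\rangle\ge1-2q\,\mathbb E|J|-O(n^{-2}),$$

and claim 2 follows from part 3 of Lemma IV.3. ∎

## V. Coding theorems and a matching converse

Recall that $C=C^{ea}(T)$, that $\mu=\lambda_{\min}(T(\mathbb 1/d_A))$, and that $s=\mu+C$. We assume $C>0$ and $p>0$.

### A. The fraction of the capacity that survives

**Theorem V.1 (Lower bound for all channels).** *For all $j_1,j_2$ there is $\kappa>0$ such that every channel $T$ with these numbers of input and output qubits satisfies, for all $p\le\kappa$,*

$$C^{ea}_{\mathcal F(p)}(T)\ge\kappa\,\frac s{s+p}\,C .$$

*Proof.* Apply Lemma II.1 with $n=1$, $k=j_1$ and $\mathcal E=\mathrm{id}$. The state $\rho=(N_{in}\otimes\mathrm{id})(\beta^{\otimes j_1})$ is within $O(j_1p)$ of the maximally entangled state $\varphi$. Since $\mathbb 1/d_A$ dominates $1/d_A$ times any state, concavity gives $I(T,\varphi)\ge C/d_A$.

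Now apply Lemma III.1 with $\epsilon=1/2$, $\zeta=1/d_A$ and $q=c_1j_2p$. For small $p$,

$$C^{ea}_{\mathcal F(p)}(T)\ge\frac{C}{2d_A}\min\Big\{1,\frac{\delta s}{c_1j_2p}\Big\},$$

which implies the claim. ∎

In particular, a single threshold for each dimension keeps the capacity of every non-constant channel positive. The following example shows that the bound cannot be improved by more than a constant.

**Theorem V.2 (Converse).** *Let $j_1\ge1$ and $j_2\ge2$. Let $\mu\ge0$ and $C>0$ satisfy $s=\mu+C\le1/(4d_B)$. There is a channel $T$ with noise floor exactly $\mu$ and with $C^{ea}(T)=C$ such that, for all $p\le3/4$,*

$$C^{ea}_{\mathcal F(p)}(T)\le24\,d_B\,\frac s{s+p}\,C .$$

*Proof of Theorem V.2.* Put $\theta=d_Bs\le1/4$, and let $\gamma\in[0,1]$. The channel measures its first input qubit, with outcome $\pm$, and discards the other inputs. It prepares its first output qubit in the $-1$ eigenstate of $\sigma_y$ with probability $\theta(1\pm\gamma)$, and in the $+1$ eigenstate otherwise. The remaining output qubits are in a fixed state with smallest eigenvalue $\mu/\theta\le1/d_B$. The noise floor is then $\mu$.

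This channel is classical, so $C^{ea}(T)$ is its Shannon capacity [2]. For a uniform input bit, the two output symbols make nonnegative contributions to the mutual information. Keeping only that of $-1$, we find

$$C^{ea}(T)\ln2\ge\frac\theta2\big[(1+\gamma)\ln(1+\gamma)+(1-\gamma)\ln(1-\gamma)\big]\ge\frac{\theta\gamma^2}2. \tag{7}$$

The capacity vanishes at $\gamma=0$ and is at least $\theta/2\ge C$ at $\gamma=1$. By continuity we can choose $\gamma$ so that it equals $C$.

We next show that every decoder adds noise to the output of $T$. This needs an argument, because faults occur only after a gate has acted. Let $Z$ be the channel that applies $\sigma_z$ with probability $p/3$, and put $r=1-4p/3$. On the Bloch vector, $D_p$ acts with factors $(r,r,r)$ and $Z$ with factors $(\frac{1+r}2,\frac{1+r}2,1)$. Hence $D_p=M\circ Z$, where $M$ has factors

$$\Big(\frac{2r}{1+r},\ \frac{2r}{1+r},\ r\Big).$$

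The map $M$ is a Pauli channel because $4r/(1+r)\le1+r$. The same factorization holds with $\sigma_x$ in place of $\sigma_z$.

Consider the first location of the decoder that touches the first output qubit of a given channel use.

- If it is a measurement or a trace, then $D_p$ acts before it.
- If it is a one-qubit gate, then $D_p$ commutes with it.
- If it is a CNOT gate with this qubit as control, then the factor $Z$ commutes with it.
- If it is a CNOT gate with this qubit as target, then the corresponding factor with $\sigma_x$ commutes with it.

In each case, an independent $\sigma_z$ or $\sigma_x$ error of probability $p/3$ can be moved to the input of the decoder. The output of $T$ is diagonal in the eigenbasis of $\sigma_y$, also jointly with any other system. Both errors therefore act in the same way, by exchanging the two eigenstates.

Every fault-tolerant scheme for $T$ is thus an ordinary entanglement-assisted scheme for the classical channel $T'$, in which the output bit of $T$ is flipped with probability $p/3$. The two probabilities of the output $-1$ under $T'$ lie within $\theta\gamma$ of

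$$\theta'=\theta+\tfrac p3(1-2\theta)\in[\theta+p/6,\ 1/2].$$

The capacity of $T'$ is at most the largest relative entropy of an output from the distribution $(1-\theta',\theta')$. Bounding this by the $\chi^2$-divergence and using (7),

$$C^{ea}_{\mathcal F(p)}(T)\le C^{ea}(T')\le\frac{2\theta^2\gamma^2}{\theta'\ln2}\le\frac{4\theta}{\theta+p/6}\,C\le24\,d_B\,\frac s{s+p}\,C . \qquad ∎$$

### B. Approaching the full capacity

Theorem V.1 loses a constant factor even when $p\ll s$, partly because it uses a maximally entangled input. Noise-tolerant dilution lets us remove this loss.

**Theorem V.3 (Multiplicative threshold theorem).** *For all $j_1,j_2$ and $\epsilon\in(0,1)$ there is $\kappa>0$ such that every channel $T$ with these numbers of input and output qubits satisfies $C^{ea}_{\mathcal F(p)}(T)\ge(1-\epsilon)C$ whenever*

$$p\le\kappa\min\Big\{\mu+C,\ \frac1{\log^2(2+1/C)}\Big\}.$$

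*Proof of Theorem V.3.* We dilute in blocks of length polynomial in $1/C$. We first analyze the scheme as if the auxiliary state $\xi$ were shared, and then show that the receiver can do without his half.

Let $\eta=\epsilon/3$, and let $\varphi^*$ attain $C^{ea}(T)$. Let $\varphi$ purify $(1-\eta)\varphi^*_A+\eta\mathbb 1/d_A$. Then $I(T,\varphi)\ge(1-\eta)C$ and $\varphi_A\ge\zeta\mathbb 1$ with $\zeta=\eta/d_A$. Take $\delta$ from Lemma III.1 for the parameters $\eta$ and $\zeta$.

Let $n$ be the least power of two with $n\ge n_0(2+1/C)^3$. The constant $n_0$, chosen below, depends only on $\epsilon$ and the dimensions. Take $k$, $\xi$, $\mathcal E_1$ and $\mathcal E_2$ from Theorem IV.1, and call the halves of $\xi$ by the names $W_1$ and $W_2$.

We apply Lemma II.1 to the encoder

$$\mathcal E=\mathcal E_1(\xi_{W_1}\otimes\,\cdot\,).$$

The sender prepares $\xi_{W_1}$ herself, and $W_2$ occurs only in the analysis. For any admissible $N_{in}$, $N_{out}$ and $\beta$, we add $W_2$ to the receiver's systems and apply $\mathcal E_2$. This gives

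$$I(B^n:E^k)\ge I(B^n:E^kW_2)-2\log\dim W_2\ge I(B^n:A'^n)-2\log\dim W_2 .$$

By strong subadditivity,

$$I(B^n:A'^n)\ge\sum_iI(B_i:A_i')-\Big(\sum_iH(B_i)-H(B^n)\Big).$$

By claim 1 of Theorem IV.1, the state of $B^n$ is within $Kn^{-2}$ of a product state. Continuity of entropy bounds the last bracket by a constant. Therefore

$$\frac1nI(B^n:E^k)\ge\min_iI(B_i:A_i')-O\big(n^{-1/2}\log^{3/2}n\big). \tag{8}$$

The error term is $O(n^{-1/3})=O(n_0^{-1/3}C)$, so it is at most $\eta C$ for large $n_0$.

By claim 2 of Theorem IV.1, the state $(N_{in}\otimes\mathrm{id})(\rho_{A_iA_i'})$ is at trace distance

$$O\Big(\sqrt{p\log^2n+n^{-2}}\Big)$$

from $\varphi$. We fix $n_0$ large enough that the term $n^{-2}$ contributes at most $\delta/2$. Then $\log n=O(\log(2+1/C))$, and the second condition on $p$ makes the whole distance at most $\delta$ for small $\kappa$.

The two conditions on $p$ also give $c_1j_2p\le\delta\min\{1,s\}$ and $p\le p_1$. Lemma III.1 now yields $I(B_i:A_i')\ge(1-\eta)^2C$ for every $i$. By (8), every rate below $(1-3\eta)C$ is achievable. ∎

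**Remark V.4.** For the channels of Theorem V.2, the conclusion of Theorem V.3 fails once $p>24d_B(\mu+C)/(1-\epsilon)$. The first condition on $p$ is therefore optimal up to a constant. The proof of the converse only uses faults in the decoder, so it also applies when the entanglement is supplied in encoded form.

**Remark V.5.** Suppose that a maximally entangled input attains $C^{ea}(T)$, as it does for Pauli channels. Then no dilution is needed, and the proof of Theorem V.1, with $\epsilon$ in place of $1/2$, gives Theorem V.3 without the logarithmic condition. Both of our coding schemes use at most $j_1$ Bell pairs per channel use.

## VI. Conclusion and open problems

At fixed dimension, gate noise does not have to be small compared with the capacity of a channel. It has to be small compared with the capacity plus the noise floor. Up to constants, this comparison determines the worst-case fraction of the entanglement-assisted capacity that survives. Under an additional condition that is only polylogarithmic in the capacity, almost all of it survives, and no entanglement has to be distilled.

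Our bounds leave one gap. When $\mu+C$ is much larger than $1/\log^2(2+1/C)$, the optimal threshold for retaining a fraction $1-\epsilon$ lies between these two quantities, up to constants. We have not proved that it must tend to zero with $C$ when $\mu$ stays bounded below. A natural first question is whether the factor $\log^2n$ in Theorem IV.1 can be replaced by a constant while $\xi$ remains of sublinear size.

We have also not optimized the dependence of the constants on the dimensions, and our reduction in Section II relies on the gate faults being independent.

## Appendix: Construction of the encoding

We prove Lemma IV.3. The construction is a bit-level variant of the trees of [11], [12], with each node labelled by its type. We give the details because we need an almost bijective encoding and the footprint property.

We use one result on memory allocation.

**Adapter lemma** [12, Lemma 2.1]. *For every $m_{\max}\geq2$ there are bijections $\pi_{a,b}:[a]\sqcup[b]\to[a+b]$, for $0\le a,b\le m_{\max}$, such that increasing $a$ or $b$ by one changes the image of $O(\log m_{\max})$ elements.*

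We will have $m(t)\le n\log d+1$, and take $m_{\max}$ accordingly. The numbers $m(t)$ and $S(t)$ do not depend on the choice of bijections.

### Regular strings

We consider strings whose length is a power of two, at most $n$. A *split* of a type $t$ is a pair $(t_1,t_2)$ of types of half the length with $t_1+t_2=t$. It is *allowed* if

$$M(t_1)M(t_2)\ge M(t)/L .$$

There are at most $(n+1)^d<L$ splits, and their products $M(t_1)M(t_2)$ sum to $M(t)$. So every type of length at least two has an allowed split.

Place a complete binary tree over the positions of a string. The string is *regular* if the split at each internal node is allowed. Take a uniform string of a given type. Conditional on the type at a node, the substring below that node is uniform in its type class. Its split thus fails to be allowed with probability at most $(n+1)^d/L$. A union bound over the nodes shows that the fraction of irregular strings is at most $\nu$.

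### The recursion

For length one, put $S=1$ and $m=0$. For a longer type $t$, let $m^*(t)$ be the minimum of $m(t_1)+m(t_2)$ over allowed splits.

To encode a regular string of type $t$, encode its halves as $(t_1,v_1,u_1)$ and $(t_2,v_2,u_2)$. Merge $u_1$ and $u_2$ into one array using $\pi_{m(t_1),m(t_2)}$. The first $m^*(t)$ bits of this array form the *body*. The remaining bits, together with $(t_1,v_1,v_2)$, form the *header*. The number of possible headers is

$$h=2^{-m^*(t)}\sum_{\text{allowed}}V(t_1)V(t_2).$$

Set

$$g=\max\{0,\lfloor\log(h/L)\rfloor\},\qquad S(t)=\lceil h/2^g\rceil,\qquad m(t)=m^*(t)+g .$$

Fix an injection of the headers into $[S(t)]\times\{0,1\}^g$. The first component is the spill $v$. The array $u$ is the body followed by the $g$ bits of the second component. By induction, the encoding is injective.

### Parts 1 and 2

If $h\ge L$, then $L\le S(t)\le2L$ and $S(t)2^g\le(1+1/L)h$. If $h<L$, then $g=0$ and $S(t)=h$. Induction over the tree gives $V(t)\le(1+1/L)^nM(t)$. Together with injectivity,

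$$(1-\nu)M(t)\le V(t)\le(1+\nu)M(t). \tag{9}$$

This proves part 1.

We claim that $S(t)<L$ implies $m(t)=0$. Indeed, in that case $h<L$ and $g=0$. Every allowed split then has $S(t_1)S(t_2)\le h<L$, so $m(t_1)=m(t_2)=0$ by induction.

Thus either $m(t)=0$ and $V(t)\le2L$, or $L\le S(t)\le2L$. In both cases (9) gives part 2.

We also need a bound on $g$. For the split that attains $m^*(t)$,

$$2^{m^*(t)}\ge\frac{V(t_1)V(t_2)}{4L^2}\ge\frac{M(t)}{16L^3}.$$

Since $h\,2^{m^*(t)}\le V(t)\le2M(t)$, we obtain $h\le32L^3$. Hence $g=O(\log n)$.

### Footprints

For length one, the empty set is a footprint. For longer strings, suppose that position $i$ lies in the first half; the other case is symmetric. Let the splits of $x$ and $x'$ be $(t_1,t_2)$ and $(t_1',t_2)$, with sums $t$ and $t'$. Let $\pi$ and $\pi'$ be the two merging bijections, and let $J_1$ be a footprint of the first halves.

Put $m_0=\min\{m^*(t),m^*(t')\}$. Let $J$ consist of

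- all positions $r$ with $m_0<r\le\max\{m(t),m(t')\}$;
- all positions $r\le m_0$ with $\pi^{-1}(r)\ne\pi'^{-1}(r)$;
- all positions $r\le m_0$ for which $\pi^{-1}(r)$ is a position of the first array that lies in $J_1$.

Any other position $r\le m_0$ stores the same cell of the same child array in both codewords. If that cell belongs to the first child, it is outside $J_1$. This gives property (a).

For property (b), let $e$ avoid $J$. It touches neither header. It induces the same error patterns $e_1,e_2$ on the child arrays under $\pi$ and under $\pi'$, and $e_1$ avoids $J_1$.

Suppose that $c(y)=c(x)\oplus e$. Then $y$ has the same type and header as $x$. The encodings of its halves are therefore those of the halves of $x$, with errors $e_1$ and $e_2$. By induction, $y_i=x_i$, and the first half of $y'$ is regular, with encoding equal to that of the first half of $x'$ with error $e_1$.

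Consequently $y'$ has the same split as $x'$, which is allowed. So $y'$ is regular. It has the header of $x'$, and its body is that of $x'$ with error $e$. This is the identity $c(y')=c(x')\oplus e$.

### Part 3

The adapter lemma and the bound on $g$ give

$$|J|\le|J_1|+O(\log n)\,|m(t_1)-m(t_1')|+|m(t)-m(t')|+O(\log n). \tag{10}$$

Consider a node of length $\ell$ that contains position $i$, with types $t$ and $t'$. Let $\bar t$ be the type of its other $\ell-1$ symbols, and let $t[a]$ be the count of the symbol $a$ in $t$. Then $M(t)=M(\bar t)\,\ell/t[x_i]$, and likewise for $t'$. Therefore

$$|\log M(t)-\log M(t')|\le\log\frac{\ell}{t[x_i]}+\log\frac{\ell}{t'[x_i']}.$$

By symmetry among the positions, each term on the right has expectation $\mathbb E\,H(t/\ell)\le\log d$. Part 2, which holds at every level, now gives

$$\mathbb E|m(t)-m(t')|\le4+2\log d .$$

Summing (10) over the $\log n$ ancestors of position $i$ proves $\mathbb E|J|=O(\log^2n)$. ∎

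## References

[1] P. Belzig, M. Christandl and A. Müller-Hermes, "Fault-tolerant coding for entanglement-assisted communication," *IEEE Trans. Inf. Theory* 70, 2655 (2024). arXiv:2210.02939.

[2] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory* 48, 2637 (2002).

[3] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, "Entanglement-assisted classical capacity of noisy quantum channels," *Phys. Rev. Lett.* 83, 3081 (1999).

[4] M. Christandl and A. Müller-Hermes, "Fault-tolerant coding for quantum communication," *IEEE Trans. Inf. Theory* 70, 282 (2024).

[5] L. H. Wolff, P. Belzig, M. Christandl, B. Durhuus and M. Tomamichel, "Fundamental limit on the power of entanglement assistance in quantum communication," arXiv:2408.17290.

[6] P. Belzig and H. Yamasaki, "Constant-space-overhead fault-tolerant quantum input/output and communication," arXiv:2602.09103.

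[7] Y. Dong and P. Yao, "Communication complexity of common randomness generation with isotropic states," arXiv:2311.04723.

[8] S. Kundu and O. Lalonde, "Non-local games and communication complexity with noisy entanglement," arXiv:2609.05122.

[9] H.-K. Lo and S. Popescu, "Classical communication cost of entanglement manipulation: Is entanglement an interconvertible resource?" *Phys. Rev. Lett.* 83, 1459 (1999).

[10] A. W. Harrow, "Entanglement spread and clean resource inequalities," arXiv:0909.1557.

[11] M. Pătraşcu, "Succincter," *Proc. FOCS* (2008).

[12] T. Li, J. Liang, H. Yu and R. Zhou, "Dynamic 'Succincter'," *Proc. FOCS* (2023). arXiv:2309.12950.

[13] P. Aliferis, D. Gottesman and J. Preskill, "Quantum accuracy threshold for concatenated distance-3 codes," *Quantum Inf. Comput.* 6, 97 (2006).

[14] E. Knill, "Quantum computing with realistically noisy devices," *Nature* 434, 39 (2005).

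[15] M. Horodecki, P. Horodecki, R. Horodecki, D. Leung and B. Terhal, "Classical capacity of a noiseless quantum channel assisted by noisy entanglement," *Quantum Inf. Comput.* 1, 70 (2001).

[16] I. Bjelaković and H. Boche, "Classical capacities of compound and averaged quantum channels," *IEEE Trans. Inf. Theory* 55, 3360 (2009).

[17] L. Gao and C. Rouzé, "Complete entropic inequalities for quantum Markov chains," *Arch. Ration. Mech. Anal.* 245, 183 (2022).
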